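# A short proof of the oracle property of the EXP penalty under a sharp tuning condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Fan and Zhu (2018) state that least squares with the exponential (EXP) penalty has a local minimizer that selects the true model and is asymptotically normal when the number of predictors diverges. We prove this conclusion by minimizing over one small ball around the oracle estimator and comparing the minimizer with two other points. No stationarity equation, dual certificate or second-order condition is used. One hypothesis must be corrected, because the theorem is false under the published bound on the shape parameter. We give the exact replacement: for at least two predictors and any tuning sequence allowed in the original statement, either our proof establishes the statement in full or the statement has a counterexample.

**Keywords** Penalized least squares · EXP penalty · Variable selection · Oracle property · Diverging dimension

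## 1 Introduction

Concave penalties remove small regression coefficients while shrinking large ones less than the LASSO (Tibshirani 1996) does. Examples are SCAD (Fan and Li 2001), SICA (Lv and Fan 2009), MCP (Zhang 2010) and SELO (Dicker et al. 2013). The exponential approximation to the $L_0$ penalty goes back at least to Bradley and Mangasarian (1998). Its oracle property in diverging dimension is the main result, Theorem 2, of Wang, Fan and Zhu (2018), hereafter WFZ. Related penalties have since been studied in multivariate regression (Sekino et al. 2025) and graphical models (Christensen et al. 2026).

The argument of WFZ follows Fan and Li (2001), Fan and Peng (2004) and Dicker et al. (2013). A bound on a sphere around the true parameter produces a consistent local minimizer, and a second estimate gives sparsity. The stationarity equation is then solved and its bias term bounded. Lv and Fan (2009) and Fan and Lv (2011) certify local optimality through first- and second-order conditions. Loh and Wainwright (2017) construct a primal-dual witness under a bound on the concavity of the penalty. The shortest route we know is to check that the oracle estimator is itself a local minimizer, as Kim et al. (2008) do for SCAD. That route is closed for EXP, whose derivative never vanishes.

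In this paper, we minimize over the ball of radius $\sigma/\sqrt n$ centred at the oracle estimator. Every point of this ball is already consistent at the required rate, so no consistency stage is needed. A single bound then shows both that the minimizer is interior and that it has the limit law of the oracle estimator. The optimization argument is deterministic, and two second moments verify its hypotheses.

The two comparisons that we use are known. Setting an inactive coordinate to zero is the sparsity argument of Fan and Li (2001), Dicker et al. (2013) and WFZ, and is a case of exact penalization (Clarke 1983). The other comparison is the usual stability bound for a quadratic minimum under a Lipschitz perturbation (Bonnans and Shapiro 2000). The closest viewpoint is that of Zhang and Zhang (2012), who treat the oracle estimator as an approximate local solution. Nishiyama (2026) minimizes a different criterion over a neighbourhood of a pilot estimator. Our simplification lies in the choice of centre and radius, which makes the two comparisons sufficient.

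The theorem of WFZ cannot be proved exactly as printed, because its condition (C) allows the shape parameter to be too large. We keep the whole conclusion and strengthen only that bound. We also prove that the new bound is necessary.

Section 2 fixes the notation, and Sect. 3 states the oracle property. Section 4 gives a counterexample to the printed statement and the necessity result. Section 5 concludes. The Appendix contains the proofs.

## 2 Penalized least squares with the EXP penalty

### 2.1 Linear model and oracle estimator

Consider the model
$$\mathbf y=\mathbf X\beta^*+\varepsilon ,$$
where $\mathbf X$ is a deterministic $n\times p$ matrix with rows $x_1^{\mathrm T},\dots,x_n^{\mathrm T}$, and the errors are iid with mean $0$ and variance $\sigma^2>0$. All these quantities may depend on $n$. Let $A=\{j;\beta_j^*\ne0\}$ be nonempty, and put
$$p_0=|A|,\qquad \rho=\min_{j\in A}|\beta_j^*|,\qquad \Sigma=\frac1n\mathbf X^{\mathrm T}\mathbf X,\qquad s=\frac{\sigma}{\sqrt n},\qquad \alpha=\sqrt p\,s .$$
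We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Index sets used as subscripts select subvectors and submatrices.

The oracle estimator $\tilde\beta$ is given by $\tilde\beta_A=(\mathbf X_A^{\mathrm T}\mathbf X_A)^{-1}\mathbf X_A^{\mathrm T}\mathbf y$ and $\tilde\beta_{A^c}=0$. Let $L(\beta)=\|\mathbf y-\mathbf X\beta\|^2/(2n)$ and $g=\mathbf X^{\mathrm T}(\mathbf y-\mathbf X\tilde\beta)/n$. Then
$$L(\tilde\beta+u)=L(\tilde\beta)-g^{\mathrm T}u+\tfrac12u^{\mathrm T}\Sigma u,\qquad g_A=0. \tag{1}$$

### 2.2 EXP penalty

For tuning parameters $\lambda,a>0$, the objective function is
$$Q_n(\beta)=L(\beta)+\sum_{j=1}^p f(|\beta_j|),\qquad f(t)=\lambda(1-\mathrm e^{-t/a}).$$
The function $f$ is increasing and concave on $[0,\infty)$, with $f(0)=0$. For $t>0$,
$$f'(t)=\frac\lambda a\,\mathrm e^{-t/a},\qquad \frac{f(t)}t\ge\frac{\lambda}{a+t}, \tag{2}$$
where the inequality follows from $\mathrm e^x\ge1+x$.

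## 3 Theoretical properties

### 3.1 Regularity conditions

The conditions of WFZ are as follows in our notation.

(A) $\alpha\to0$ as $n\to\infty$.

(B) $\rho/\alpha\to\infty$.

(C) $\lambda/\alpha\to\infty$, $\lambda=O(n^{-\gamma})$ and $a=O(p^{1/2}\sigma n^{-\gamma/2})$ for some $0<\gamma<1$.

(D) The eigenvalues of $\Sigma$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

(E) $n^{-1}\max_i\|x_i\|^2\to0$.

(F) $E|\varepsilon_i/\sigma|^{2+\delta}\le M$ for fixed $\delta>0$ and $M<\infty$.

We replace (C) by

(C′) $\lambda/\alpha\to\infty$ and $a\log(n\lambda/\sigma^2)=O(\alpha)$.

Like (C), this condition does not involve $\beta^*$ and allows $a$ to be arbitrarily small. Under (A) and (B), it implies the following weaker condition, which does involve $\beta^*$.

(G) $f(s)/(s\alpha)\to\infty$, and $\sqrt{p_0}\,f'(\rho-C\alpha)=o(s)$ for each fixed $C>0$.

Condition (G) asks that the penalty be steep near zero and almost flat near the nonzero coefficients.

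### 3.2 Oracle properties

**Theorem 1** (Oracle properties) *Assume* (A), (B), (D)–(F), *and either* (C′) *or* (G). *Then $Q_n$ has a sequence of local minimizers $\hat\beta$ with*
$$\|\hat\beta-\beta^*\|=O_P\big(\sqrt{p\sigma^2/n}\big) \tag{3}$$
*and the following properties.*

(i) (*Model selection consistency*) $P(\{j;\hat\beta_j\ne0\}=A)\to1$.

(ii) (*Asymptotic normality*) *For each fixed $q$ and all deterministic $q\times p_0$ matrices $B_n$ with $B_nB_n^{\mathrm T}\to G$,*
$$\sqrt n\,B_n\big(n^{-1}\mathbf X_A^{\mathrm T}\mathbf X_A/\sigma^2\big)^{1/2}(\hat\beta_A-\beta_A^*)\to N(0,G)\quad\text{in distribution.}$$

*Remark 1* Theorem 1 covers every case in which the estimates used by WFZ are valid. Their equation (18), together with the exponential bound before their (15), asserts that $p f'(\rho-C\alpha)=o(\alpha)$. This gives the second part of (G), since $\alpha=\sqrt p\,s$. The proof of their Lemma 1 asserts that $\liminf f'(C\alpha)>0$ for each $C>0$. This gives the first part, since $f(s)/s\ge f'(s)\ge f'(\alpha)$ and $\alpha\to0$. The gap in their argument is that (A)–(F) do not imply these estimates.

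*Remark 2* Under (G), the exponential form of $f$ plays no role. The proof applies to any continuous, nondecreasing, concave $f$ with $f(0)=0$ that is differentiable on $(0,\infty)$. This includes SCAD, SICA, MCP and SELO.

## 4 Necessity of the tuning condition

Conditions (D) and (E) force $p=o(n)$, because $C_1p\le\operatorname{tr}\Sigma\le\max_i\|x_i\|^2$. For any such $p$, let $k=\lfloor n/p\rfloor$. Give the columns of $\mathbf X$ disjoint supports of size $k$, with nonzero entries $\sqrt{n/k}$, and take $N(0,\sigma^2)$ errors. We call this the *orthogonal model*. It has $\Sigma=I$ and satisfies (D)–(F). (WFZ print (D) with $\lambda_{\min}<\lambda_{\max}$. Doubling the last column meets that reading and affects neither result below.)

In this model $z=\mathbf X^{\mathrm T}\mathbf y/n=\beta^*+s\xi$, with $\xi\sim N(0,I_p)$. Up to a constant, $Q_n(\beta)=\sum_j\{(\beta_j-z_j)^2/2+f(|\beta_j|)\}$. Every local minimizer therefore satisfies
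$$\hat\beta_j=0\ \Rightarrow\ |z_j|\le\lambda/a,\qquad\quad \hat\beta_j>0\ \Rightarrow\ \hat\beta_j=z_j-f'(\hat\beta_j). \tag{4}$$

*Example 1* In the orthogonal model, take
$$\sigma=1,\quad p=\lceil n^{1/4}\rceil,\quad \beta^*=(1,0,\dots,0)^{\mathrm T},\quad \lambda=n^{-1/4},\quad a=32/\log n .$$
Then $\alpha\sim n^{-3/8}$, and (A)–(F) hold with $\gamma=1/4$. By (4), any local minimizer with $0<\hat\beta_1<2$ has
$$1-\hat\beta_1\ge f'(2)-s\xi_1=\tfrac1{32}\,n^{-5/16}\log n-n^{-1/2}\xi_1 .$$
The right side divided by $\alpha$ tends to infinity in probability, so no sequence of local minimizers satisfies (3). Theorems 1 and 2 of WFZ thus fail as printed, even with a fixed signal and $a\to0$.

The next result shows that no weaker restriction on the tuning parameters alone can repair (C).

**Theorem 2** *Let the sequences $p,\sigma,\lambda,a$ satisfy* (A), *$2\le p=o(n)$ and $\lambda/\alpha\to\infty$. If* (C′) *fails, then in the orthogonal model there is a sequence $\beta^*$ satisfying* (B) *for which the conclusion of Theorem* 1 *is false.*

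Hence, for $2\le p=o(n)$ and under (A) and (C), the conclusion of WFZ holds for all designs, errors and coefficients satisfying (B) and (D)–(F) if and only if (C′) holds.

## 5 Conclusion

The oracle property of the EXP estimator follows from two comparisons on one ball and the central limit theorem for ordinary least squares. The published bound on $a$ must be replaced by $a\log(n\lambda/\sigma^2)=O(\sqrt{p\sigma^2/n})$. For a particular $\beta^*$, the weaker condition (G) suffices, although we do not claim that it is necessary. As in Theorem 2 of WFZ, the result asserts the existence of a good local minimizer. Global minimizers and the selection of tuning parameters by MBIC are not treated here.

## Appendix

Theorem 1 rests on the following deterministic lemma.

**Lemma 1** *Assume* (D), *and let $\hat\beta$ minimize $Q_n$ over the ball $K=\{\beta\in R^p;\|\beta-\tilde\beta\|\le s\}$. Suppose that, for some number $r$,*
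$$\|\tilde\beta-\beta^*\|+s\le r<\rho\qquad\text{and}\qquad\|g\|+C_2s<f(s)/s .$$
*Then $\{j;\hat\beta_j\ne0\}=A$ and $\|\hat\beta-\tilde\beta\|\le 2\sqrt{p_0}\,f'(\rho-r)/C_1$.*

*Proof* Let $j\notin A$. Since $\tilde\beta_j=0$, we have $|\hat\beta_j|\le s$, and replacing $\hat\beta_j$ by $0$ gives another point of $K$. By (1), $\|\nabla L\|\le\|g\|+C_2s$ on $K$, so the replacement raises $L$ by at most $(\|g\|+C_2s)|\hat\beta_j|$. By concavity, it lowers the penalty by $f(|\hat\beta_j|)\ge|\hat\beta_j|f(s)/s$. Minimality forces $\hat\beta_j=0$.

For $j\in A$, both $|\hat\beta_j|$ and $|\tilde\beta_j|$ are at least $\rho-r>0$. In particular, $\hat\beta$ has support $A$. Put $u=\hat\beta-\tilde\beta$. Then $u_{A^c}=0$, so $g^{\mathrm T}u=0$. Since $0\le f'\le f'(\rho-r)$ on $[\rho-r,\infty)$, equation (1) gives
$$0\ge Q_n(\hat\beta)-Q_n(\tilde\beta)\ge\frac{C_1}2\|u\|^2-f'(\rho-r)\sum_{j\in A}|u_j|\ge\frac{C_1}2\|u\|^2-\sqrt{p_0}\,f'(\rho-r)\|u\| .$$
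The bound on $\|u\|$ follows. □

*Proof of Theorem 1* We first check that (C′) implies (G). Put $\Lambda=\log(n\lambda/\sigma^2)$, which tends to infinity because $\mathrm e^\Lambda=\lambda/s^2\ge(\lambda/\alpha)/\alpha$. By (A), (B) and (C′), we have $a\to0$, and $x=\rho/a$ satisfies $x/\Lambda\to\infty$. For fixed $C$ and large $n$, we also have $\rho-C\alpha\ge\rho/2$. Hence (2) gives
$$\frac{f(s)}{s\alpha}\ge\frac{\lambda/\alpha}{a+s}\to\infty,\qquad \frac{\sqrt{p_0}\,f'(\rho-C\alpha)}s\le\frac{\sqrt p\,f'(\rho/2)}s=\frac\alpha\rho\,x\,\mathrm e^{\Lambda-x/2}\to0 .$$

Now assume (G). Let $\hat\beta$ minimize the continuous function $Q_n$ over the compact set $K$, with ties broken lexicographically. The vector $\tilde\beta_A-\beta_A^*$ has mean zero and covariance $s^2\Sigma_{A,A}^{-1}$. Also $g=\mathbf X^{\mathrm T}(I-\Pi)\varepsilon/n$, where $\Pi$ is the orthogonal projection onto the column space of $\mathbf X_A$. By (D),
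$$E\|\tilde\beta-\beta^*\|^2\le\alpha^2/C_1,\qquad E\|g\|^2\le s^2\operatorname{tr}\Sigma\le C_2\alpha^2. \tag{5}$$

Fix $\eta>0$. By (5), Markov's inequality and $s\le\alpha$, there is a constant $C$ such that, with probability at least $1-\eta$, both $\|\tilde\beta-\beta^*\|+s$ and $\|g\|+C_2s$ are at most $C\alpha$. For large $n$, (B) and (G) give $C\alpha<\min\{\rho,f(s)/s\}$. Lemma 1 then applies on this event with $r=C\alpha$, and its bound is $o(s)$ by (G). Since $\eta$ is arbitrary and $\hat\beta$ does not depend on it, we obtain (i) and
$$\|\hat\beta-\tilde\beta\|=o_P(s). \tag{6}$$

By (6), with probability tending to one, $\hat\beta$ is interior to $K$ and is therefore a local minimizer of $Q_n$ on $R^p$. On the remaining event, replace it by a global minimizer, which exists because $Q_n$ is continuous and coercive. This preserves (i) and (6). The rate (3) follows from (5) and (6).

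For (ii), let $U=\mathbf X_A(\mathbf X_A^{\mathrm T}\mathbf X_A)^{-1/2}$, so that $U^{\mathrm T}U=I$. Since $\|B_n\Sigma_{A,A}^{1/2}\|$ is bounded, (6) shows that the statistic in (ii) equals
$$s^{-1}B_n\Sigma_{A,A}^{1/2}(\tilde\beta_A-\beta_A^*)+o_P(1)=B_nU^{\mathrm T}\varepsilon/\sigma+o_P(1).$$
Fix $t\in R^q$ and put $w=UB_n^{\mathrm T}t$. Then $\|w\|^2\to t^{\mathrm T}Gt$. By (D) and (E), $\max_iw_i^2\le\|w\|^2\max_i\|x_i\|^2/(nC_1)\to0$. Thus (F) gives
$$\sum_{i=1}^nE|w_i\varepsilon_i/\sigma|^{2+\delta}\le M\|w\|^2\max_i|w_i|^\delta\to0 .$$
Lyapunov's theorem states that a sum of independent centred variables converges in law to $N(0,v)$ if its variance tends to $v\ge0$ and the sum of the absolute moments of order $2+\delta$ tends to zero. Hence $w^{\mathrm T}\varepsilon/\sigma\to N(0,t^{\mathrm T}Gt)$ for every $t$, and (ii) follows by the Cramér–Wold device. □

*Proof of Theorem 2* Suppose that the conclusion of Theorem 1 holds in the orthogonal model for $\beta^*=(\rho,\dots,\rho,0)^{\mathrm T}$ whenever $\rho/\alpha\to\infty$. We derive (C′). Put
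$$T=\frac{\sqrt p\,\lambda}{as}=\frac\alpha a\cdot\frac{n\lambda}{\sigma^2}.$$
By (i) and (4), $P\{|\xi_p|\le\lambda/(as)\}\to1$. Hence $T\to\infty$.

By (3) and (B), with probability tending to one, $0<\hat\beta_j<2\rho$ for all $j<p$. Take $B_n=(p-1)^{-1/2}(1,\dots,1)$. On this event, (4) bounds the statistic in (ii) from above by
$$B_n\xi_A-\sqrt{p-1}\,f'(2\rho)/s\le B_n\xi_A-T\mathrm e^{-2\rho/a}/\sqrt2 .$$
The variable $B_n\xi_A$ has the standard normal distribution function $\Phi$. The statistic is therefore nonpositive with probability at least $\Phi(T\mathrm e^{-2\rho/a}/\sqrt2)-o(1)$. By (ii), that probability tends to $1/2$, so
$$T\mathrm e^{-2\rho/a}\to0\quad\text{whenever }\rho/\alpha\to\infty. \tag{7}$$

If $(a\log T)/\alpha\to\infty$ along a subsequence, take $\rho=(a/2)\log T$ on that subsequence and $\rho=n\alpha$ elsewhere. Then (B) holds, but $T\mathrm e^{-2\rho/a}=1$ on the subsequence, contrary to (7). Hence $a\log T=O(\alpha)$. As $T\to\infty$, we have $a\le\alpha$ for large $n$, and so $1\le n\lambda/\sigma^2\le T$ for large $n$. It follows that $a\log(n\lambda/\sigma^2)=O(\alpha)$, which gives (C′). □
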